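# Optimal Convergence of Gradient Alignment for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned-MTL trains a multi-task model by replacing the matrix of task gradients with a perfectly conditioned one. Its convergence theorem promises a stationary point of the objective with pre-defined task weights. However, the proof needs the condition number $\kappa$ of the original matrix to stay bounded, and we show that without this hypothesis the claim fails for two quadratic tasks. We remove the hypothesis by keeping the aligned direction and changing only its scale. Let $N\propto\varepsilon^{-2}$ be the number of steps in which gradient descent reaches gradient norm $\varepsilon$. The rescaled method needs $O(N\min\{\kappa,N\})$ steps, whereas the original argument gives $O(N\kappa^2)$. For four or more tasks, we prove a matching lower bound. It holds for all step sizes, and also when the aligned gradient is passed to momentum or Adam. Thus the worst-case complexity of gradient alignment is $\Theta(\varepsilon^{-4})$.

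## 1. Introduction

In multi-task learning (MTL), the gradients of different tasks may point in opposite directions or differ greatly in size. Senushkin, Patakin, Kuznetsov and Konushin [1] address both problems with Aligned-MTL. It equalizes the singular values of the gradient matrix and then combines the columns with pre-defined weights.

Their Theorem 1 states that, for smooth lower-bounded losses, the method converges to a stationary point of the weighted objective at the rate of gradient descent. The proof also uses a uniform bound on the condition number. For linearly independent gradients, such a bound allows convergence only when all task gradients vanish together. This leaves open the case of a trade-off between tasks, which is where the weights matter.

In this work, we settle that case. First, we show that the original method can converge to the wrong point of the Pareto set (Proposition 1). Second, we replace its scale, the smallest singular value, with a weighted mean of the singular values. The system stays perfectly conditioned, and convergence follows from smoothness and lower-boundedness alone. When the condition number is bounded, the dependence on it improves from quadratic to linear (Theorem 1). Lastly, we show that both guarantees are optimal among optimizers driven by the aligned gradient (Theorem 2). This lower bound is the main technical contribution.

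## 2. Related Work

Many MTL methods seek an unspecified Pareto-stationary point, including MGDA [2], Nash-MTL [3] and UPGrad [4]. Hu, Ho and Yu [5] give a common analysis with $O(\varepsilon^{-2})$ complexity. Their criteria for Pareto stationarity concern non-negative combinations of task gradients, notably non-conflicting ones. The aligned gradient can have negative coefficients, and Quinton and Rey [4] show that it can conflict with a task. CAGrad [6] and its clipped variant [7] respect pre-defined weights and need $O(\varepsilon^{-2})$ steps, but they do not equalize singular values. The spectral methods [8, 9] orthogonalize the update of a layer, which is a different matrix.

The closest work is [1], whose theorem is the only guarantee we know for the aligned direction. Our scale minimizes the standard quadratic upper model along this direction, as in the feasible-direction argument of [5, Theorem 1]. The new step in the upper bound is to control the weighted gradient when its angle with the update approaches $90^\circ$. As in [9], we derive a bound on task gradients from smoothness and lower-boundedness.

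Our lower bound uses the chain function and the zero-respecting model of Carmon et al. [10], together with the extension formula of Azagra, Le Gruyer and Mudarra [12]. Arjevani et al. [11] obtain an $\varepsilon^{-4}$ bound from the same chain by adding noise. Here the gradients are exact, and the slowdown comes from alignment.

## 3. Multi-Task Learning

### 3.1. Notation

There are $T$ losses $\mathcal L_i:\mathbb R^m\to\mathbb R$ and weights $w_i>0$ summing to one. The cumulative objective is $\mathcal L_0=\sum_i w_i\mathcal L_i$. The gradient matrix $G$ has columns $g_i=\nabla\mathcal L_i$, so $g_0=\nabla\mathcal L_0=Gw$. We use the hypotheses stated in [1, Theorem 1].

**Assumption A.** Each $\mathcal L_i$ is bounded below and has a $\Lambda$-Lipschitz gradient.

For an initial point $\theta_0$ and an accuracy $\varepsilon$, let
$$D\ge\sum_i w_i\big(\mathcal L_i(\theta_0)-\inf\mathcal L_i\big),\qquad N=\frac{\Lambda D}{\varepsilon^2},\qquad \omega=\frac{\|w\|^2}{\min_i w_i}.$$
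We call the sum the *initial gap*. Uniform weights give $\omega=1$. Gradient descent on $\mathcal L_0$ reaches $\|g_0\|\le\varepsilon$ within $2N$ steps.

Let $G=U\Sigma V^\top$ be the compact singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_R>0$. Define
$$\kappa(G)=\sigma_1/\sigma_R,\qquad \operatorname{pol}(G)=UV^\top,\qquad d=\operatorname{pol}(G)\,w.$$
We call $d$ the *aligned direction*. It vanishes exactly when $g_0$ does. An aligned step with step size $\alpha$ and scale $\sigma$ is
$$\theta_{t+1}=\theta_t-\alpha\,\sigma\,d(\theta_t).\tag{1}$$
Aligned-MTL uses $\sigma=\sigma_R$.

### 3.2. Challenges

The proof in [1] takes $\sigma_R/\sigma_1$ and the entries of $V^\top w$ to be bounded away from zero. It yields a number of steps proportional to $N\sup_t\kappa(G(\theta_t))^2$. However, if $G$ has full column rank, then
$$\max_i\|g_i\|\le\sigma_1\le\kappa(G)\,\|g_0\|/\|w\|.$$
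So $\kappa(G)$ diverges whenever $g_0\to0$ while some task gradient stays away from zero. The following example shows that the conclusion itself can then fail.

**Proposition 1.** *Let $\mathcal L_{1,2}(\theta)=\frac12\|\theta\pm(1,0)\|^2$ on $\mathbb R^2$ and $w=(\frac12,\frac12)$, so that $\Lambda=1$ and $\nabla\mathcal L_0(\theta)=\theta$. For every $\alpha\in(0,1]$ and every $\theta_0=(x_0,y_0)$ with $x_0y_0\ne0$, Aligned-MTL converges to*
$$\big(x_0/(1+|y_0|),\,0\big)\ne0 .$$
*The task gradients are linearly independent at every iterate.*

## 4. Rescaled Alignment

### 4.1. Choice of Scale

Every matrix $\sigma\operatorname{pol}(G)$ with $\sigma>0$ has condition number one. We choose the one whose cumulative gradient is closest to $g_0$. With $\xi=V^\top w$,
$$\sigma_\star=\arg\min_\sigma\|g_0-\sigma d\|=\frac{\langle g_0,d\rangle}{\|d\|^2}=\frac{\sum_j\sigma_j\xi_j^2}{\sum_j\xi_j^2}\in[\sigma_R,\sigma_1].\tag{2}$$
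If $d=0$, no step is taken. Aligned-MTL already computes $V$ and $\Sigma$, so (2) adds $O(T^2)$ operations and no hyperparameter.

### 4.2. Convergence Analysis

For $\bar\kappa\in[1,\infty]$, we count the iterates at which
$$\|\nabla\mathcal L_0(\theta_t)\|>\varepsilon\quad\text{and}\quad\kappa(G(\theta_t))\le\bar\kappa.\tag{3}$$
Taking $\bar\kappa=\infty$ imposes no restriction on conditioning.

**Theorem 1.** *Under Assumption A, run (1) with $0<\alpha\le1/\Lambda$.*

*(a) If $\sigma_R\le\sigma\le\sigma_\star$ at every step, then*
$$\sum_{t\ge0}\frac{\|\nabla\mathcal L_0(\theta_t)\|^2}{\kappa(G(\theta_t))}\le\frac{2D}{\alpha}.$$

*(b) If $\sigma=\sigma_\star$ at every step, then also*
$$\sum_{t\ge0}\|\nabla\mathcal L_0(\theta_t)\|^4\le\frac{4\omega\Lambda D^2}{\alpha}.$$
*Hence $\nabla\mathcal L_0(\theta_t)\to0$, and every limit point is Pareto-stationary with weights $w$. For $\alpha=1/\Lambda$, at most*
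$$\min\{2\bar\kappa N,\;4\omega N^2\}$$
*iterates satisfy (3).*

No rank assumption is needed, and terms with $\nabla\mathcal L_0=0$ count as zero. Part (a) also improves the guarantee for the unmodified method.

### 4.3. Optimality

To cover other ways of using the aligned direction, we adapt the zero-respecting model of [10].

**Definition 1.** A sequence $\theta_0,\theta_1,\dots$ is an *aligned run* if, for all $t$,
$$\operatorname{supp}(\theta_t-\theta_0)\subseteq\bigcup_{j<t}\operatorname{supp}d(\theta_j).$$

This includes (1) with arbitrary real scales, even random ones or ones chosen with full knowledge of the losses. It includes all linear combinations of past aligned directions, and hence momentum. It also includes Adam applied to the aligned gradient, as in the experiments of [1].

**Theorem 2.** *For every $T\ge4$ there are $c_T,C_T>0$ with the following property. Let the weights $w$ and the numbers $\Lambda,D,\varepsilon,\bar\kappa$ be given, with $\min\{\bar\kappa,N\}\ge C_T$. Then there are $T$ losses satisfying Assumption A, with initial gap at most $D$ at $\theta_0=0$, such that every aligned run satisfies (3) for all*
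$$t<c_T\,N\min\{\bar\kappa,N\}.$$
*The task gradients are linearly independent at all these iterates.*

For fixed $T\ge4$ and $w$, the two theorems match up to a constant factor in all of $\Lambda,D,\varepsilon,\bar\kappa$. In particular, no choice of scale recovers the rate of gradient descent under Assumption A alone. Proofs are given in the appendices.

## 5. Discussion

Theorem 2 measures the cost of *complete* alignment. Limiting how much each singular value may shrink restores $O(\varepsilon^{-2})$ complexity, but leaves some conditioning uncorrected (see the remark in Appendix A).

Our results concern exact gradients and worst-case stationarity. They say nothing about test performance, and we give no guarantee for the shared-representation approximation of [1]. The hard losses are non-convex, and their dimension is of the order of the lower bound. We do not determine the optimal complexity for $T=2,3$, or its optimal dependence on $T$ and $w$.

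## 6. Conclusion

Changing one scalar makes gradient alignment converge to stationarity with pre-defined task weights on every smooth lower-bounded problem. The resulting complexity is $O(N\min\{\kappa,N\})$. With four or more tasks, no aligned run improves on it in the worst case.

## A. Convergence Analysis

**Synopsis.** With the scale $\sigma_\star$, the decrease of $\mathcal L_0$ can be bounded using only $\|g_0\|$ and the largest singular value. That singular value stays bounded because $\mathcal L_0$ decreases.

**Lemma 1.** *If $\|\hat g\|^2\le\langle g_0,\hat g\rangle$ and $0<\alpha\le1/\Lambda$, then*
$$\mathcal L_0(\theta)-\mathcal L_0(\theta-\alpha\hat g)\ge\tfrac\alpha2\langle g_0,\hat g\rangle.$$

**Proof.** By smoothness, the left side is at least $\alpha\langle g_0,\hat g\rangle-\frac{\Lambda\alpha^2}2\|\hat g\|^2$. ∎

**Proof of Theorem 1.** Consider a step with $g_0\ne0$. We have
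$$\|g_0\|^2=\sum_j\sigma_j^2\xi_j^2,\qquad \langle g_0,d\rangle=\sum_j\sigma_j\xi_j^2\ge\frac{\|g_0\|^2}{\sigma_1},\qquad \|d\|^2=\sum_j\xi_j^2\le\|w\|^2.$$
For $\sigma_R\le\sigma\le\sigma_\star$, Lemma 1 applies to $\hat g=\sigma d$ and gives
$$\mathcal L_0(\theta_t)-\mathcal L_0(\theta_{t+1})\ge\frac\alpha2\,\sigma\langle g_0,d\rangle\ge\frac{\alpha\|g_0\|^2}{2\kappa(G)}.\tag{4}$$
The left sides sum to at most $D$, which proves (a).

For (b), a gradient step of size $1/\Lambda$ on $\mathcal L_i$ shows that $\|g_i\|^2\le2\Lambda(\mathcal L_i-\inf\mathcal L_i)$. By (4), $\mathcal L_0(\theta_t)\le\mathcal L_0(\theta_0)$. Hence
$$\sigma_1^2\|w\|^2\le\|w\|^2\sum_i\|g_i\|^2\le\omega\sum_iw_i\|g_i\|^2\le2\omega\Lambda D.$$
It follows that
$$\sigma_\star\langle g_0,d\rangle=\frac{\langle g_0,d\rangle^2}{\|d\|^2}\ge\frac{\|g_0\|^4}{\sigma_1^2\|w\|^2}\ge\frac{\|g_0\|^4}{2\omega\Lambda D}.$$
Insert this into the first inequality of (4) and sum over $t$. Finally, each iterate satisfying (3) contributes at least $\varepsilon^2/\bar\kappa$ to the sum in (a) and at least $\varepsilon^4$ to the sum in (b). This gives the count. ∎

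**Remark.** Fix $k\ge1$ and replace each $\sigma_j$ with $\hat\sigma_j=\min\{\sigma_j,\max\{\sigma_R,\sigma_1/k\}\}$. The update $\hat g=U\hat\Sigma V^\top w$ equals that of Aligned-MTL whenever $\kappa(G)\le k$. Since $\sigma_j/k\le\hat\sigma_j\le\sigma_j$, we have $\langle g_0,\hat g\rangle\ge\max\{\|\hat g\|^2,\|g_0\|^2/k\}$. Lemma 1 then gives $\sum_t\|\nabla\mathcal L_0(\theta_t)\|^2\le2kD/\alpha$ under Assumption A alone.

## B. Lower Bound

**Synopsis.** The parameters are $(y,s,z)$. The block $y$ carries a chain that reveals one coordinate per step. Along the scalar $s$, the tasks trade off while $\mathcal L_0$ stays constant. Whenever the gradient of $\mathcal L_0$ in $y$ is small, its gradient in $z$ is large. Yet the aligned direction has no $z$-component at all. Lemmas 2 and 3 construct gradient matrices with this cancellation, and Lemma 4 turns them into losses.

Below, $c$ and $C$ are positive absolute constants that may change between occurrences. We use these standard properties of the polar factor:

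- It is invariant under positive scaling and acts blockwise on block-diagonal matrices.
- $\operatorname{pol}(HQ)=Q$ if $H$ is symmetric positive definite and $Q$ is orthogonal.
- $\operatorname{pol}(XAY)=X\operatorname{pol}(A)Y$ if $X$ has orthonormal columns and $Y$ is orthogonal.

### B.1. Gradient Matrices

**Lemma 2.** *There are an absolute constant $\delta\in(0,\frac12]$ and a smooth $\mathbb R^3$-valued map $\zeta$, defined on a neighborhood of $\mathcal B=[0,\delta]^2\times[1-\delta,1]$, with the following properties. For $(\rho,\lambda,\gamma)\in\mathcal B$ with $\rho>0$, the matrix*
$$B=\begin{pmatrix}1&0&0\\0&\rho&-\rho\lambda\\\zeta_1&\zeta_2&\zeta_3\end{pmatrix}$$
*has all three singular values in $[c\rho,C]$, and*
$$\operatorname{pol}(B)\,(1,0,\gamma)^\top=(u,\lambda,0)^\top,\qquad u=\sqrt{1+\gamma^2-\lambda^2}.$$
*Moreover, $\zeta(\rho,0,1)=(-\sqrt2-\frac12,\;0,\;\sqrt2-\frac12)$.*

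**Proof.** Put $p=(1,0,\gamma)$, $a=(1,0,0)$ and $b=(0,1,-\lambda)$. For $(k,\rho,\lambda,\gamma)$ near $(0,0,0,1)$, set $l=(\lambda-k)/\gamma$ and
$$q_2=\big(k,\sqrt{1-k^2-l^2},\,l\big),\qquad q_1=\frac{p-\lambda q_2}{u},\qquad q_3=q_1\times q_2.$$
Since $\langle p,q_2\rangle=\lambda$, these vectors are orthonormal. The matrix $Q$ with rows $q_1,q_2,q_3$ satisfies $Qp=(u,\lambda,0)^\top$.

The function $k-\rho\langle b,q_1\rangle$ vanishes at $(0,0,0,1)$, and its derivative in $k$ there is one. The implicit function theorem gives a smooth function $k(\rho,\lambda,\gamma)$ near $(0,0,1)$ such that
$$\langle a,q_2\rangle=k=\rho\langle b,q_1\rangle.\tag{5}$$
Define the symmetric matrix
$$H=\begin{pmatrix}\langle a,q_1\rangle&\rho\langle b,q_1\rangle&\langle a,q_3\rangle\\ \rho\langle b,q_1\rangle&\rho\langle b,q_2\rangle&\rho\langle b,q_3\rangle\\ \langle a,q_3\rangle&\rho\langle b,q_3\rangle&2\end{pmatrix}.$$
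By (5), the first row of $HQ$ is $\sum_j\langle a,q_j\rangle q_j=a$. Its second row is $\rho b$. Let $\zeta$ be its third row, so that $B=HQ$.

When $\lambda=0$ and $\gamma=1$, we have $q_1=(1,0,1)/\sqrt2$, so (5) gives $k=0$. Then $q_2=(0,1,0)$ and $q_3=(-1,0,1)/\sqrt2$. Thus $\zeta=-q_1/\sqrt2+2q_3$, which is the stated value.

Let $J=\operatorname{diag}(1,\rho^{-1/2},1)$. As $(\rho,\lambda,\gamma)\to(0,0,1)$ with $\rho>0$,
$$JHJ\to\begin{pmatrix}1/\sqrt2&0&-1/\sqrt2\\0&1&0\\-1/\sqrt2&0&2\end{pmatrix},$$
which is positive definite. For small enough $\delta$, we therefore have $c\rho I\preceq H\preceq CI$ on $\mathcal B$. Hence $\operatorname{pol}(B)=Q$, and the singular values of $B$ are the eigenvalues of $H$. ∎

Fix an orthonormal basis $e_1,\dots,e_T$ of $\mathbb R^T$ such that
$$\bar w:=e_1+e_3=\sqrt2\,w/\|w\|.$$

**Lemma 3.** *Let $T\ge4$, $\beta\ge1$ and $n=(e_2+\beta e_4)/\sqrt{1+\beta^2}$. There is a $C$-Lipschitz map $A:[1/\delta,\infty)\to\mathbb R^{(T+2)\times T}$, in operator norm, such that:*

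1. *the first two rows of $A(r)$ are $re_1^\top$ and $\beta n^\top$;*
2. *$\operatorname{pol}(A(r))\bar w$ vanishes outside its first two entries;*
3. *$\|A(r)\bar w\|\ge\delta\beta/2$;*
4. *$A(r)$ has rank $T$, $\|A(r)\|\le C(r+\beta^2)$, and $\kappa(A(r))\le C\beta^2$.*

**Proof.** Write $x_+=\max\{x,0\}$ and define
$$\vartheta=\frac\delta\beta\min\{1,(2-r/\beta)_+\},\qquad\lambda=\beta\sin\vartheta,\qquad\gamma=\cos\vartheta,$$
$$f=\cos\vartheta\,e_3-\sin\vartheta\,e_4,\qquad h=\sin\vartheta\,e_3+\cos\vartheta\,e_4.$$
Then $(1/r,\lambda,\gamma)\in\mathcal B$. Evaluate $\zeta$ and $B$ at this point. Let $A_0$ have rows
$$a_1=re_1,\qquad a_2=e_2-\lambda f,\qquad a_3=r(\zeta_1e_1+\zeta_2e_2+\zeta_3f),\qquad a_4=\beta^2\gamma h,$$
$$a_j=re_j\ \ (5\le j\le T),\qquad a_{T+1}=(r-2\beta)_+e_2,\qquad a_{T+2}=(r-2\beta)_+e_4.$$

*Aligned direction.* In the orthonormal basis $(e_1,e_2,f,h,e_5,\dots,e_T)$, the first $T$ rows form $\operatorname{diag}(rB,\beta^2\gamma,rI)$, and $\bar w$ has coordinates $(1,0,\gamma,\sin\vartheta,0,\dots,0)$. For $r\le2\beta$ the last two rows vanish, so Lemma 2 gives
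$$\operatorname{pol}(A_0)\bar w=(u,\lambda,0,\sin\vartheta,0,\dots,0)^\top.\tag{6}$$
For $r>2\beta$, we have $\vartheta=\lambda=\zeta_2=0$. The columns for $e_2$ and $e_4$ then form separate blocks, on rows $\{2,T+1\}$ and $\{4,T+2\}$. The last two rows change only these blocks. Since $\bar w\perp e_2,e_4$, identity (6) still holds.

*Singular values.* Appending rows does not decrease singular values. So for $r\le4\beta$, all $T$ singular values lie in $[c,C\beta^2]$ by Lemma 2. For $r>4\beta$, the block for $e_1,e_3$ is $r$ times a fixed invertible matrix, by the last statement of Lemma 2. The other singular values equal $r$, $\sqrt{1+(r-2\beta)^2}$ or $\sqrt{\beta^4+(r-2\beta)^2}$. All of them lie in $[cr,C(r+\beta^2)]$. This proves item 4 for $A_0$.

*Gradient norm.* Rows 1 and 4 give
$$\|A_0\bar w\|\ge\max\{r,\;\beta^2\sin\vartheta\cos\vartheta\}.$$
If $r\le\beta$, then $\vartheta=\delta/\beta\le\frac12$, and the second term is at least $\delta\beta/2$. Otherwise the first term exceeds $\beta$. This proves item 3 for $A_0$.

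*Lipschitz bound.* The map $A_0$ is continuous and piecewise smooth. We have $|\vartheta'|\le\delta/\beta^2$, and $\vartheta'=0$ for $r>2\beta$. Thus $\beta^2|\vartheta'|$, $r|\vartheta'|$, $r|\lambda'|$ and $r|\gamma'|$ are all at most $2\delta$. In particular,
$$\frac{d}{dr}(r\zeta)=\zeta-\frac{\partial_\rho\zeta}{r}+r\lambda'\,\partial_\lambda\zeta+r\gamma'\,\partial_\gamma\zeta$$
is bounded, because $\mathcal B$ is compact. Since $\|f'\|=\|h'\|=|\vartheta'|$, the rows $a_1,\dots,a_4,a_{T+1},a_{T+2}$ have bounded derivatives. The remaining rows together have a derivative of operator norm at most one.

*Rotation.* Obtain $A$ from $A_0$ by replacing rows 2 and 4 with
$$\frac{\beta a_2+a_4}{\sqrt{1+\beta^2}}\qquad\text{and}\qquad\frac{\beta a_4-a_2}{\sqrt{1+\beta^2}}.$$
This is left multiplication by an orthogonal matrix independent of $r$. It preserves items 3 and 4 and the Lipschitz bound. Item 1 follows from
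$$\beta a_2+a_4=\beta e_2+\beta^2(\cos\vartheta\,h-\sin\vartheta\,f)=\beta e_2+\beta^2e_4.$$
The fourth entry of (6) becomes $(\beta\sin\vartheta-\lambda)/\sqrt{1+\beta^2}=0$, which gives item 2. ∎

### B.2. Extension

The next lemma uses the convex-envelope formula of [12]. We include a proof to keep track of the lower bound.

**Lemma 4.** *Let $E\subseteq\mathbb R^m$ be a linear subspace and let $\ell:E\to\mathbb R$ be differentiable. Let $g:E\to\mathbb R^m$ be $M$-Lipschitz, with orthogonal projection onto $E$ equal to $\nabla\ell$. Suppose that $\ell-\|g\|^2/(12M)\ge\ell_*$ on $E$. Then there is $\mathcal L:\mathbb R^m\to[\ell_*,\infty)$ with an $18M$-Lipschitz gradient such that $\mathcal L=\ell$ and $\nabla\mathcal L=g$ on $E$.*

**Proof.** For $a\in E$, put
$$p_a(x)=\ell(a)+\langle g(a),x-a\rangle,\qquad p_a^\pm(x)=p_a(x)\pm3M\|x-a\|^2.$$
For $a,b\in E$ and $x\in\mathbb R^m$,
$$\begin{aligned}p_a(x)-p_b(x)&=p_a(b)-\ell(b)+\langle g(a)-g(b),x-b\rangle\\&\le\tfrac M2\|a-b\|^2+M\|a-b\|\,\|x-b\|\\&\le3M\big(\|x-a\|^2+\|x-b\|^2\big).\end{aligned}$$
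Thus $p_a^-\le p_b^+$.

Let $W$ be the closed convex envelope of $\inf_b p_b^++3M\|\cdot\|^2$. Each $p_a^-+3M\|\cdot\|^2$ is an affine minorant of this infimum, and hence of $W$. Each $p_b^++3M\|\cdot\|^2$ is a quadratic with Hessian $12MI$. The conjugate $W^*$ is the supremum of the conjugates of these quadratics, so it is $1/(12M)$-strongly convex. It is proper because $W$ has an affine minorant. Therefore $W$ has a $12M$-Lipschitz gradient.

Set $\mathcal L=W-3M\|\cdot\|^2$, whose gradient is $18M$-Lipschitz. The bounds $p_a^-\le\mathcal L\le p_a^+$ give the required value and gradient at each $a\in E$. Finally, $p_b^+\ge\ell(b)-\|g(b)\|^2/(12M)\ge\ell_*$. So the convex function $\ell_*+3M\|\cdot\|^2$ lies below $W$, and $\mathcal L\ge\ell_*$. ∎

### B.3. Proof of Theorem 2

*The chain.* The function of [10] on $\mathbb R^K$ is
$$F(y)=-\Psi(1)\Phi(y_1)+\sum_{j=2}^K\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$
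Here $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-\tau^2/2}d\tau$, while $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>\frac12$ and $\Psi(x)=0$ otherwise. By [11, Lemma 2]:

- $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- If $y$ is supported on its first $j$ coordinates, then $\nabla F(y)$ is supported on its first $j+1$.
- If $y_K=0$, then $\|\nabla F(y)\|>1$.

Each of the $K$ terms of $F$ is at most $e\sqrt{2\pi e}<12$ in absolute value, so $|F|\le12K$.

*Values and gradients on a subspace.* Fix $\beta\ge1$ and an integer $K\ge\beta^4$. Write $\theta=(y,s,z)\in\mathbb R^K\times\mathbb R\times\mathbb R^T$, and let $E=\{y_K=0,\ z=0\}$. On $E$, set
$$\varphi=F/\delta,\qquad r=\|\nabla\varphi(y)\|\in\big[1/\delta,\;23\sqrt K/\delta\big],\qquad v=\nabla\varphi(y)/r.$$
Let $O(s)$ rotate the plane spanned by $e_2,e_4$ through the angle $s/\sqrt K$ and fix its orthogonal complement. In particular, it fixes $e_1$ and $w$. For $\theta\in E$, define
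$$\ell(\theta)=\varphi(y)\,e_1+\beta\int_0^sO(\tau)n\,d\tau\in\mathbb R^T,\qquad \Gamma(\theta)=\begin{pmatrix}v&0\\0&I_{T+1}\end{pmatrix}A(r)\,O(s)^\top.$$
By item 1 of Lemma 3, the $y$-rows of $\Gamma$ form $\nabla\varphi(y)e_1^\top$, and its $s$-row is $\beta(O(s)n)^\top$. Thus the projection onto $E$ of the $i$-th column of $\Gamma$ is the gradient of the $i$-th entry of $\ell$.

By item 4 and $\beta^2\le\sqrt K$, we have $\|\Gamma\|=\|A(r)\|\le C\sqrt K$. The $y$-rows are $C$-Lipschitz. The other rows are $C$-Lipschitz in $y$ because $A$ and $r$ are. They are $C$-Lipschitz in $s$ because $\|A(r)\|\,\|O'(s)\|\le C$. Finally,
$$\|\ell\|\le12K/\delta+2\beta\sqrt K\le CK.$$

*The losses.* Apply Lemma 4 to each entry of $\ell$ and the corresponding column of $\Gamma$. This gives losses $\mathcal L_i\ge-CK$ with $C$-Lipschitz gradients and $\mathcal L_i(0)\le CK$, whose gradient matrix on $E$ is $\Gamma$. On $E$, the matrices $\Gamma$ and $A(r)$ have the same singular values, and
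$$\|\nabla\mathcal L_0\|=\|A(r)w\|\ge\frac{\|w\|}{\sqrt2}\cdot\frac{\delta\beta}{2}\ge\frac{\delta\beta}{2\sqrt{2T}}.$$
So there is $C_1\ge1$, depending only on $T$, such that the gradients are $C_1$-Lipschitz, the initial gap is at most $C_1K$, and
$$\|\nabla\mathcal L_0\|>\beta/C_1,\qquad\operatorname{rank}G=T,\qquad\kappa(G)\le C_1\beta^2\qquad\text{on }E.\tag{7}$$

*Aligned runs stay in $E$.* Since $O(s)^\top w=w$, on $E$ we have
$$d=\begin{pmatrix}v&0\\0&I_{T+1}\end{pmatrix}\operatorname{pol}(A(r))\,w.$$
By item 2 of Lemma 3, the $z$-part of $d$ is zero, and its $y$-part is a multiple of $\nabla F(y)$. Induction on $t$ now shows that every aligned run from $0$ has $z=0$ and $y_j=0$ for $j>t$ at each step $t\le K-1$. Hence $\theta_0,\dots,\theta_{K-1}$ lie in $E$ and satisfy (7).

*Rescaling.* Set $C_T=2C_1^4$ and choose
$$\beta^2=\frac{\min\{\bar\kappa,N\}}{2C_1^4}\ge1,\qquad K=\left\lfloor\frac{N\beta^2}{C_1^4}\right\rfloor.$$
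Since $N\beta^2/C_1^4\ge2\beta^4\ge2$, we have
$$K\ge\frac{N\beta^2}{2C_1^4}=\frac{N\min\{\bar\kappa,N\}}{4C_1^8}\ge\beta^4,$$
so the construction applies.

Replace $\mathcal L_i(\theta)$ with $\mu\mathcal L_i(\nu\theta)$, where $\mu\nu=C_1\varepsilon/\beta$ and $\mu\nu^2=\Lambda/C_1$. The new gradients are $\Lambda$-Lipschitz. The new initial gap is at most
$$\mu C_1K=\frac{C_1^4K\varepsilon^2}{\Lambda\beta^2}\le D.$$
If $(\theta_t)$ is an aligned run for the new losses, then $(\nu\theta_t)$ is one for the old losses. By (7), its first $K$ iterates have cumulative gradient norm greater than $\mu\nu\beta/C_1=\varepsilon$. They also have full rank and condition number at most $C_1\beta^2\le\bar\kappa$. The theorem follows with $c_T=1/(4C_1^8)$. ∎

## C. Synthetic Example

**Proof of Proposition 1.** By symmetry, assume $y_0>0$. At $\theta=(x,y)$ with $x\ne0$ and $y>0$,
$$G=\sqrt2\,XY,\qquad X=\begin{pmatrix}x&1\\y&0\end{pmatrix},\qquad Y=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
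Put $\rho=\sqrt{x^2+(y+1)^2}$ and
$$Q=\frac1\rho\begin{pmatrix}x&y+1\\y+1&-x\end{pmatrix},\qquad\text{so that}\qquad Q^\top X=\frac1\rho\begin{pmatrix}x^2+y^2+y&x\\x&y+1\end{pmatrix}.$$
The matrix $Q$ is orthogonal. The matrix $Q^\top X$ is symmetric with trace $\rho$ and determinant $y$, so it is positive definite. Hence $\operatorname{pol}(X)=Q$, and the singular values of $X$ satisfy $s_1+s_2=\rho$ and $s_1s_2=y$. The first row of $X$ gives $s_1>1$, so
$$y/\rho\le s_2<y.$$

Since $Yw=(1/\sqrt2,0)^\top$, the Aligned-MTL gradient is
$$\sqrt2\,s_2\,QYw=\frac{s_2}{\rho}\,(x,\,y+1)^\top.$$
Each step therefore moves a distance $\alpha s_2<y$ straight toward $(0,-1)$. The iterates remain on the part of the segment from $\theta_0$ to $(0,-1)$ where $y>0$. There $x\ne0$ and $G$ is invertible.

On this segment, $\rho\le\rho_0$ and $(y+1)/\rho=(y_0+1)/\rho_0\ge1/\rho_0$, where $\rho_0$ is the initial value of $\rho$. Thus $y_{t+1}\le(1-\alpha/\rho_0^2)\,y_t$. The iterates converge to the point where the segment meets $y=0$, which is $\big(x_0/(1+y_0),0\big)$. ∎
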